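\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Mab}{M_{\alpha,\beta}}
\newcommand{\eit}{\mathrm{e}^{\mathrm{i}\theta}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the ($T$-)asymptotic regularity of the generalized
Krasnoselskii-Mann-type iteration, with rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In this paper we give a short, self-contained proof of the rates of ($T$-)asymptotic regularity
found by Firmino and Leu\c{s}tean for the generalized Krasnoselskii-Mann-type iteration in uniformly
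convex spaces. The proof consists of one induction and one Gaussian integral. It makes no use of
uniform convexity and yields rates in every normed space.
\end{abstract}

\section{Introduction}

Consider a real normed space $X$ and a mapping $T:X\to X$ that has a fixed point and is
nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in X$. Given vectors $r_n\in X$ and scalars
$\alpha_n,\beta_n\in[0,1]$ with $\alpha_n+\beta_n\le 1$, the
\emph{generalized Krasnoselskii-Mann-type iteration} starting at $x\in X$ is
\begin{equation}\label{def-iteration}
x_0=x, \qquad x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n.
\end{equation}
Its weak convergence was established by Kanzow and Shehu \cite{KanShe17} for Hilbert spaces and by
Zhang, Guo and Wang \cite{ZhaGuoWan21} for certain uniformly convex Banach spaces. The choice
$\alpha_n=1-\beta_n$ gives the inexact Krasnoselskii-Mann iteration, and the classical one if also
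$r_n=0$.

We call $\Phi:\N\to\N$
\begin{enumerate}
\item a \emph{rate of $T$-asymptotic regularity} of $(x_n)$ if $\|x_n-Tx_n\|\le\frac1{k+1}$ whenever
$k\in\N$ and $n\ge\Phi(k)$;
\item a \emph{rate of asymptotic regularity} of $(x_n)$ if $\|x_{n+1}-x_n\|\le\frac1{k+1}$ whenever
$k\in\N$ and $n\ge\Phi(k)$.
\end{enumerate}

Firmino and Leu\c{s}tean \cite[Theorem 4.1]{FirLeu26} obtained rates of both kinds when $X$ is
uniformly convex. Their proof belongs to the line of Groetsch \cite{Gro72} and Kohlenbach
\cite{Koh03}. It uses a convexity lemma from \cite{Koh03} to measure the decrease of the distance to
a fixed point, and derives by contradiction a modulus of liminf for $(\|x_n-Tx_n\|)$. It then shows
that this sequence is almost decreasing and converts the modulus into a rate.

A second line of work concerns arbitrary normed spaces. For the classical iteration in a bounded
convex set $C$, Cominetti, Soto and Vaisman \cite{ComSotVai14} proved that
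\begin{equation}\label{CSV}
\|x_n-Tx_n\|\le\frac{\operatorname{diam}(C)}{\sqrt{\pi\sum_{i<n}\beta_i(1-\beta_i)}},
\end{equation}
which Baillon and Bruck \cite{BaiBru96} had shown for constant $(\beta_n)$. Bravo, Cominetti and
Pavez-Sign\'e \cite{BraComPav19} built on \cite{ComSotVai14} to treat the inexact iteration. Quoting
these results would not simplify anything, since the proof of \eqref{CSV} passes through random
walks, Catalan numbers, a Hoeffding-type inequality, and hypergeometric and Bessel functions.

In this paper we prove the theorem of Firmino and Leu\c{s}tean, with exactly their rates, without
the tools of either approach. The idea is to estimate $\|x_m-x_n\|$ and $\|x_m-Tx_n\|$ together. The
triangle inequality gives a two-term recursion for each, and the resulting linear system has an
explicit solution, obtained by replacing $T$ with a scalar variable. This proves \eqref{CSV}, error
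terms included, in about a page (Section~\ref{sec-iteration}). The rates follow on substituting the
hypotheses (Section~\ref{sec-proofs}). No outside result is needed, and the modulus of uniform
convexity $\eta$ in the original rates is handled by the trivial bound
$\eta(\varepsilon)\le\varepsilon/2$.

\mbox{}

Notations: $\N=\{0,1,2,\ldots\}$ and $\N^*=\{1,2,\ldots\}$. Empty sums equal $0$, empty products
equal $1$, and $\sgn(0)=0$.

\section{Generalized Krasnoselskii-Mann-type iteration}\label{sec-iteration}

Throughout, $X$, $T$ and $(x_n)$ are as in \eqref{def-iteration}. We put
\[
\delta_n=1-\alpha_n-\beta_n, \qquad e_n=r_n-\delta_nx_n, \qquad
\tau_n=\sum_{i=0}^{n-1}\beta_i(1-\beta_i),
\]
so that the iteration reads
\begin{equation}\label{inexact}
x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n+e_n.
\end{equation}

\subsection{A lemma on Laurent polynomials}

For a real Laurent polynomial $f=\sum_jc_jt^j$, let $\ell(f)=\sum_j\sgn(j)c_j$. For $m,n\in\N$, define
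\[
p_n(t)=\prod_{i=0}^{n-1}(1-\beta_i+\beta_it), \qquad f_{m,n}(t)=p_m(1/t)\,p_n(t), \qquad
A_{m,n}=\ell(f_{m,n}), \qquad B_{m,n}=\ell(tf_{m,n}).
\]

\begin{lemma}\label{lemma-AB}
The following hold for all $m,n\in\N$.
\begin{enumerate}
\item\label{AB-boundary} $A_{n,n}=0$ and $B_{0,n}=1$.
\item\label{AB-recursion} $A_{m,n+1}=(1-\beta_n)A_{m,n}+\beta_nB_{m,n}$ and
$B_{m+1,n}=(1-\beta_m)B_{m,n}+\beta_mA_{m,n}$.
\item\label{AB-diagonal} If $\tau_n>0$, then $B_{n,n}\le 1/\sqrt{\pi\tau_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f_{n,n}=\sum_jc_jt^j$. Since $f_{n,n}(t)=f_{n,n}(1/t)$, we have $c_{-j}=c_j$.
\begin{enumerate}
\item This symmetry gives $A_{n,n}=0$. Only positive powers of $t$ occur in $tf_{0,n}=tp_n$, so
$B_{0,n}=p_n(1)=1$.
\item Apply the linear functional $\ell$ to the identities
\[
f_{m,n+1}=(1-\beta_n+\beta_nt)f_{m,n}, \qquad tf_{m+1,n}=\big((1-\beta_m)t+\beta_m\big)f_{m,n}.
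\]
\item As $\sgn(j+1)-\sgn(j)$ is $1$ for $j\in\{-1,0\}$ and $0$ otherwise,
\[
B_{n,n}=B_{n,n}-A_{n,n}=c_0+c_{-1}
=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\theta)\,f_{n,n}(\eit)\,d\theta.
\]
Substitute $u=2\sin(\theta/2)$. Then $|1-\beta+\beta\eit|^2=1-\beta(1-\beta)u^2$ for
$\beta\in[0,1]$, hence $f_{n,n}(\eit)=|p_n(\eit)|^2\le\exp(-\tau_nu^2)$. Moreover,
$1+\cos\theta=2\cos^2(\theta/2)\le2\cos(\theta/2)=2\,du/d\theta$. Therefore
\[
B_{n,n}\le\frac1\pi\int_{-\infty}^{\infty}\exp(-\tau_nu^2)\,du=\frac1{\sqrt{\pi\tau_n}}. \qedhere
\]
\end{enumerate}
\end{proof}

\subsection{A bound on the residuals}

\begin{proposition}\label{prop-residual}
Let $L\in\N$ and $K\ge0$ be such that $\|x_L-Tx_j\|\le K$ for all $j\ge L$. Then, for every $n$ with
$\tau_n>\tau_L$,
\[
\|x_n-Tx_n\|\le\frac{K}{\sqrt{\pi(\tau_n-\tau_L)}}+2\sum_{i=L}^{n-1}\|e_i\|.
\]
\end{proposition}
\begin{proof}
By discarding the first $L$ steps of the iteration, we may assume that $L=0$. Put
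$E_n=\sum_{i=0}^{n-1}\|e_i\|$. We show by induction on $m+n$ that, for $0\le m\le n$,
\begin{align}
\|x_m-x_n\| &\le KA_{m,n}+E_m+E_n, \label{ind-A}\\
\|x_m-Tx_n\| &\le KB_{m,n}+E_m+E_n. \label{ind-B}
\end{align}
By Lemma~\ref{lemma-AB}.\eqref{AB-boundary}, inequality \eqref{ind-A} holds when $m=n$ and inequality
\eqref{ind-B} holds when $m=0$. In the other cases we use, in turn, \eqref{inexact}, the induction
hypothesis and Lemma~\ref{lemma-AB}.\eqref{AB-recursion}. If $m<n$, then
\begin{align*}
\|x_m-x_n\| &\le(1-\beta_{n-1})\|x_m-x_{n-1}\|+\beta_{n-1}\|x_m-Tx_{n-1}\|+\|e_{n-1}\|\\
&\le K\big((1-\beta_{n-1})A_{m,n-1}+\beta_{n-1}B_{m,n-1}\big)+E_m+E_n=KA_{m,n}+E_m+E_n.
\end{align*}
If $m>0$, then, as $\|Tx_{m-1}-Tx_n\|\le\|x_{m-1}-x_n\|$,
\begin{align*}
\|x_m-Tx_n\| &\le(1-\beta_{m-1})\|x_{m-1}-Tx_n\|+\beta_{m-1}\|x_{m-1}-x_n\|+\|e_{m-1}\|\\
&\le K\big((1-\beta_{m-1})B_{m-1,n}+\beta_{m-1}A_{m-1,n}\big)+E_m+E_n=KB_{m,n}+E_m+E_n.
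\end{align*}
To finish, take $m=n$ in \eqref{ind-B} and use Lemma~\ref{lemma-AB}.\eqref{AB-diagonal}.
\end{proof}

Proposition~\ref{prop-residual} is a variant of \cite[Theorem 1.1]{BraComPav19}, where the errors
carry finer weights, and we claim no novelty for the estimate itself. Majorizing all the distances
$\|x_m-x_n\|$ by a scalar array is the strategy of \cite{BaiBru96,ComSotVai14}, and the mixed
distances $\|x_m-Tx_n\|$ already appear in the work of Goebel and Kirk \cite{GoeKir83}. The
functional $\ell$ is an algebraic form of the reflection principle for random walks. The bound on
$c_0+c_{-1}$ follows from an easy case of Kanter's concentration inequality, and the integral we used
for it is the one in Mattner and Roos \cite[Section 3.2]{MatRoo07}.

What is new, as far as we know, is the coupled induction \eqref{ind-A}--\eqref{ind-B} with its
explicit solution. Eliminating $B$ from Lemma~\ref{lemma-AB}.\eqref{AB-recursion} leads to the
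recurrence in \cite[Proposition 6]{ComSotVai14}, which was recorded there as a possible route to a
simpler proof of \eqref{CSV}.

\section{Quantitative notions and hypotheses}

Let $\sum_{n=0}^\infty a_n$ be a series with nonnegative terms. A function $\sigma:\N\to\N$ is
\begin{enumerate}
\item a \emph{Cauchy modulus} of the series if $\sum_{i=n+1}^{n+p}a_i\le\frac1{k+1}$ for all
$k,p\in\N$ and $n\ge\sigma(k)$; equivalently, if $\sum_{i>\sigma(k)}a_i\le\frac1{k+1}$ for all
$k\in\N$;
\item a \emph{rate of divergence} of the series if $\sum_{i=0}^{\sigma(k)}a_i\ge k$ for all $k\in\N$.
\end{enumerate}
A function $\eta:(0,2]\to(0,1]$ is a \emph{modulus of uniform convexity} of $X$ if
$\left\|\frac12(v+w)\right\|\le1-\eta(\varepsilon)$ whenever $\varepsilon\in(0,2]$, $\|v\|,\|w\|\le1$
and $\|v-w\|\ge\varepsilon$.

The hypotheses on the parameters are those of \cite{FirLeu26}:
\begin{align*}
(C1) &\quad \sum_{n=0}^\infty(1-\alpha_n-\beta_n) \text{ has Cauchy modulus }\sigma_1,\\
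(C2) &\quad \text{every }\alpha_n+\beta_n\text{ is positive and }
\sum_{n=0}^\infty\frac{\alpha_n\beta_n}{\alpha_n+\beta_n}\text{ has rate of divergence }\sigma_2,\\
(C3) &\quad \sum_{n=0}^\infty\|r_n\| \text{ has Cauchy modulus }\sigma_3.
\end{align*}
We also keep the constants of that paper. For a fixed point $z$ of $T$, let $\Mab,M_r\in\N$ and
$b,M_0,M\in\N^*$ satisfy
\begin{equation}\label{constants}
\begin{gathered}
\Mab\ge\sum_{n=0}^\infty(1-\alpha_n-\beta_n), \qquad M_r\ge\sum_{n=0}^\infty\|r_n\|, \qquad
b\ge\max\{\|x-z\|,\|z\|\},\\
M_0=b+\Mab b+M_r, \qquad M=M_0+b.
\end{gathered}
\end{equation}

\section{Main results}

Our main result places no geometric condition on the space.

\begin{theorem}\label{main-thm}
Let $X$ be a normed space, $T:X\to X$ a nonexpansive mapping with a fixed point $z$, and $(x_n)$ the
iteration \eqref{def-iteration}. Assume (C1), (C2), (C3) and \eqref{constants}. Let $\Omega:\N\to\N$
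be any function such that
\begin{equation}\label{Omega-lower}
\Omega(k)\ge2M_0^2(k+1)^2 \quad\text{for all }k\in\N,
\end{equation}
and put
\begin{equation}\label{def-Phi}
\Phi(k)=\sigma_2\big(\Omega(2k+1)+\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}+1\big).
\end{equation}
Then $\Phi$ is both a rate of $T$-asymptotic regularity and a rate of asymptotic regularity of
$(x_n)$.
\end{theorem}

The theorem of Firmino and Leu\c{s}tean corresponds to one choice of $\Omega$.

\begin{corollary}[{\cite[Theorem 4.1]{FirLeu26}}]\label{cor-FL}
Let $X$, $T$, $(x_n)$ and the constants be as in Theorem~\ref{main-thm}, and suppose that $X$ is
uniformly convex with modulus $\eta$. Define $\Phi$ by \eqref{def-Phi} with
\begin{equation}\label{Omega-FL}
\Omega(k)=\left\lceil\frac{(M_0+\Mab b+M_r+1)(k+1)}{\eta\left(\frac1{M_0(k+1)}\right)}\right\rceil.
\end{equation}
Then $\Phi$ is a rate of $T$-asymptotic regularity of $(x_n)$, and $\Psi(k)=\Phi(2k+1)$ is a rate of
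asymptotic regularity of $(x_n)$.
\end{corollary}

Both statements are proved in Section~\ref{sec-proofs}.

Theorem~\ref{main-thm} also applies to the refinements given in \cite{FirLeu26}. The function
$4M_0(M_0+\Mab b+M_r+1)(k+1)^2$, used for Hilbert spaces in \cite[Corollary 4.3]{FirLeu26},
satisfies \eqref{Omega-lower}. Thus the Hilbert space rates of that paper are valid in all normed
spaces. For moduli with $\eta(\varepsilon)/\varepsilon$ increasing, \cite[Proposition 4.2]{FirLeu26}
divides the fraction in \eqref{Omega-FL} by $2M_0(k+1)$. If $\dim X\ge2$, the resulting function still
satisfies \eqref{Omega-lower}, by Nordlander's inequality
$\eta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}\le\varepsilon^2/4$ \cite{Nor60}. For $X=\R$ it may
grow only linearly in $k$, and we do not recover this case of the refinement.

\section{An example}

We revisit the first example of \cite{FirLeu26}, now in an arbitrary normed space. Fix
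$\lambda\in(0,1)$, $J\in\N^*$ and $r^*\in X$, and let
\[
\alpha_n=1-\lambda, \quad \beta_n=\lambda, \quad r_n=\frac{r^*}{(n+J)^2}, \qquad
\Lambda=\left\lceil\frac1{\lambda(1-\lambda)}\right\rceil, \quad R=\lceil\|r^*\|\rceil.
\]

\begin{proposition}
For these parameters,
\[
\Phi(k)=8\Lambda(b+2R)^2(k+1)^2+8\Lambda R(k+1)+\Lambda
\]
is a rate of $T$-asymptotic regularity and of asymptotic regularity of $(x_n)$.
\end{proposition}
\begin{proof}
We may take $\sigma_1(k)=0$, $\Mab=0$ and $\sigma_2(k)=\Lambda k$. Since
$\sum_{i>n}(i+J)^{-2}\le\frac1{n+1}$, we may also take $\sigma_3(k)=R(k+1)$ and $M_r=2R$. Then
$M_0=b+2R$, and Theorem~\ref{main-thm} with equality in \eqref{Omega-lower} gives the stated rate.
\end{proof}

\section{Proof of the main results}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{main-thm}}

From $x_{n+1}-z=\alpha_n(x_n-z)+\beta_n(Tx_n-Tz)-\delta_nz+r_n$ we obtain
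$\|x_{n+1}-z\|\le\|x_n-z\|+b\delta_n+\|r_n\|$. Summing gives $\|x_n-z\|\le M_0$, and so
$\|x_n\|\le M$. Hence, for all $m,n\in\N$,
\begin{equation}\label{bounds}
\|x_m-Tx_n\|\le2M_0 \qquad\text{and}\qquad \|e_n\|\le M\delta_n+\|r_n\|.
\end{equation}
Fix $k\in\N$ and let $L=\max\{\sigma_1(8M(k+1)-1),\sigma_3(8k+7)\}+1$. By \eqref{bounds}, (C1) and
(C3),
\begin{equation}\label{tail}
\sum_{i\ge L}\|e_i\|\le\frac{M}{8M(k+1)}+\frac1{8(k+1)}=\frac1{4(k+1)}.
\end{equation}
Let $n\ge\Phi(k)=\sigma_2(\Omega(2k+1)+L)$. Since
$(1-\beta_i)(\alpha_i+\beta_i)=\alpha_i+\beta_i\delta_i\ge\alpha_i$, we have
\[
\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}\le\beta_i(1-\beta_i)\le\frac14.
\]
The first inequality and (C2) give $\tau_{n+1}\ge\Omega(2k+1)+L$. The second, together with $L\ge1$
and \eqref{Omega-lower}, then gives
\[
\tau_n-\tau_L\ge\Omega(2k+1)+L-\frac{L+1}4\ge8M_0^2(k+1)^2.
\]
In particular, $n>L$. By Proposition~\ref{prop-residual} with $K=2M_0$ and by \eqref{tail},
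\[
\|x_n-Tx_n\|+\|e_n\|\le\frac1{\sqrt{2\pi}\,(k+1)}+2\sum_{i=L}^{n}\|e_i\|
\le\left(\frac1{\sqrt{2\pi}}+\frac12\right)\frac1{k+1}<\frac1{k+1}.
\]
The left-hand side bounds $\|x_n-Tx_n\|$ and, by \eqref{inexact}, also $\|x_{n+1}-x_n\|$. \qed

\subsection{Proof of Corollary~\ref{cor-FL}}

There is nothing to prove if $X=\{0\}$. Otherwise, let $v$ be a unit vector and
$\varepsilon\in(0,2]$. The points $v$ and $(1-\varepsilon)v$ lie in the unit ball at distance
$\varepsilon$, and their midpoint has norm $1-\varepsilon/2$. Hence
$\eta(\varepsilon)\le\varepsilon/2$, and the function \eqref{Omega-FL} satisfies
\[
\Omega(k)\ge M_0(k+1)\cdot2M_0(k+1).
\]
So Theorem~\ref{main-thm} applies. It gives the assertion about $\Phi$ and shows that
$\|x_{n+1}-x_n\|\le\frac1{2k+2}\le\frac1{k+1}$ for all $n\ge\Phi(2k+1)=\Psi(k)$. \qed

\end{document}
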